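\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\runin}[1]{\smallskip\noindent\emph{\textbf{#1}}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\tool}[1]{\texttt{#1}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Resp}{\mathit{Resp}}
\newcommand{\Sec}{\mathit{Sec}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\view}{\mathit{view}}
\newcommand{\res}{\mathit{res}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\XO}{X_{\mathsf O}}
\newcommand{\XV}{X_{\mathsf V}}
\newcommand{\TV}{\mathrm{TV}}
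\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Exact Conditions for Fencing Prompt Injection\\[0.5ex]
\large Adaptive Models, Randomised Monitors and Decision Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An LLM agent is relatively secure if prompt injection adds no leak to those of its plan. Dongol's fence theorem gives a sufficient condition on the runtime monitor, namely that it revokes the injectable tools once untrusted content is read. The theorem is stated for deterministic monitors and for models that obey injections on a fixed schedule.

We give conditions that are necessary and sufficient. Throughout, injections issue requests but do not write the plan's memory, plans may test the monitor's responses, and timing is not observed. For Dongol's event-level attacker, we characterise the deterministic monitors that make every plan relatively secure, on finite runs and on fair infinite ones. For an attacker who sees the whole interaction and answers adaptively, we characterise the randomised monitors, with stateful tools behind them, under which no fair model changes the distribution of that interaction for any plan. In both results the model may inspect every secret and every response. Yet a monitor that fails the condition is defeated by one constant request, made at a fixed step of a loop-free plan. Both conditions are decidable in polynomial time for explicitly given finite monitors, whereas relative security of a single finite-state agent is undecidable. We also prove tight bounds for imperfect monitors and for unfair models.
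\end{abstract}

\section{Introduction}\label{sec:intro}

An LLM agent reads text that other people wrote and then calls tools with its user's authority. Instructions planted in the text can redirect those calls, an attack known as \emph{prompt injection}~\cite{greshake}. In a \emph{plan-then-execute} agent, a trusted interpreter runs a plan fixed in advance, and a \emph{runtime monitor} decides each tool call and each read of untrusted content. The language model may still add requests of its own. Dongol~\cite{dongol} judges such an agent by \emph{relative security}~\cite{relsec}. Each of its leaks must also be a leak of the \emph{reference agent}, which runs the same plan under the same monitor without the added requests.

\runin{Fences.} A \emph{fence} revokes tools when untrusted content is read. The fence theorem of~\cite{dongol} concerns a fence that revokes every injectable tool and does not grant it again. It states that every plan is then relatively secure against an \emph{event-level} attacker, who sees the contents and order of messages. Each injection is one call, and the steps at which the model obeys are fixed in advance. Infinite runs are covered if the model cannot obey for ever, and variants cover sandboxed programs and fences that reopen in a fresh session. A later paper~\cite{dongol2} derives integrity and robustness from the same argument, again for a fixed schedule. These are the strongest guarantees of this form that we know.

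\runin{Beyond a sufficient condition.} A deployed monitor is seldom a bare fence. It may count requests, react to refusals, consult a randomised classifier, or leave a private database available. The fence theorem does not say which of these designs are safe. It also leaves aside models that time their requests by looking at a secret or a response, tools whose replies depend on the call, and probabilistic guarantees. We ask exactly which monitors protect every plan once all of these are admitted.

\runin{Contributions: Exact fence theorems.}
\begin{enumerate}[label=\bfseries(\arabic*),leftmargin=*,itemsep=1pt]
\item An \emph{exact fence theorem at the event level} (Theorem~\ref{thm:event}). A deterministic monitor makes every plan relatively secure, for every adaptive model and on finite and fair infinite runs, iff it is \emph{erasing}. The fence theorems of~\cite{dongol} are instances of the ``if'' direction.
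\item An \emph{exact fence theorem for transcripts} (Theorem~\ref{thm:transcript}). A randomised monitor hides every fair model from an interactive attacker, for every plan, iff it is \emph{inert}, which is a linear condition on its response probabilities. In both theorems, security against one constant request at a fixed step, for all loop-free plans, already implies security against all fair adaptive models.
\item \emph{Tight bounds} when a hypothesis fails (Theorem~\ref{thm:bounds}). Under any monitor, a fair model moves the attacker's view by at most $\varepsilon$ times the expected number of injected requests, where $\varepsilon$ depends only on the monitor and the injectable requests. Under an inert monitor, an unfair model multiplies the chance of guessing a secret by at most $n$, if the reference has at most $n$ interactions.
\item \emph{Polynomial-time decision procedures} for both conditions on explicitly given finite monitors, and undecidability of event-level relative security for one finite-state agent (Theorem~\ref{thm:decide}).
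\end{enumerate}

\runin{Scope.} Injections here do not write the plan's memory, and the attacker has no clock. Fences fail without either restriction (\S\ref{sec:cases}). Our necessity results quantify over all plans, including plans that test the response to a request. A monitor that fails our conditions may therefore still suit a particular plan. Our proofs are not mechanised.

\section{Overview and Threat Model}\label{sec:overview}

We first show on small monitors what the conditions must detect (\S\ref{sec:litmus}), and then fix the attacker's powers (\S\ref{sec:threat}).

\subsection{Litmus tests}\label{sec:litmus}

In these examples the attacker sees calls on \tool{Send} and \tool{Fetch}, and an injection can call \tool{Fetch}. Each modifies the \textsc{Session Fence}, which denies \tool{Fetch} once the current session has read untrusted content and allows everything else. The first shows that denying every injected call is not enough.

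\begin{example}[\textsc{Lockout}]
After a denied call, the monitor also refuses \tool{Send} until the next session. Suppose the plan reads an email and sends a fixed acknowledgement, and the model attempts a \tool{Fetch} exactly when a secret bit is~1. The attempt is denied, but the acknowledgement arrives exactly when the bit is~0.
\end{example}

Denying every injected call is not necessary either.

\begin{example}[\textsc{Private Lookup} and \textsc{Shared Quota}]
Add an injectable tool \tool{Lookup}, unseen by the attacker, which returns entries of a fixed table. \textsc{Private Lookup} always allows it, and this is harmless. In \textsc{Shared Quota}, \tool{Lookup} and \tool{Send} draw on one allowance of $k\ge1$ calls per session. An injected lookup can now cancel a planned message.
\end{example}

With randomness, an injected call may even change the state safely.

\begin{example}[\textsc{Lazy Token}]
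An unseen, injectable tool draws a random token on its first call and returns that token on every call. An injected call fixes the token early and shows it to the model. The token that the plan later obtains has the same distribution as before.
\end{example}

\subsection{Threat model}\label{sec:threat}

\runin{Attacker and secrets.} The attacker writes the content of untrusted reads. The secrets are the initial memory and the trusted inputs. We keep the deployment assumptions of~\cite{dongol}. In particular, all requests pass through the monitor one at a time, denials are not shown to the attacker, and a fresh session removes the influence of earlier content on the model.

\runin{Three axes.} We place our results on the three axes of~\cite{dongol}.
\begin{description}[leftmargin=0pt,itemsep=2pt]
\item[Observation.] We use the event-level attacker and a \emph{transcript} attacker. The second also notices how many messages arrive, and chooses each content after seeing all earlier interactions. A tool that the attacker runs is then a visible call followed by a read.
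\item[Control of the model.] After an untrusted read, the model may base each choice on all secrets, all earlier responses and its own coins.
\item[Injection.] Between two steps of the plan, the model may compute privately and make any number of requests from a class $\D$. This covers single calls and sandboxed programs.
\end{description}

\section{Agents and Monitors}\label{sec:language}

We recall the language of~\cite{dongol} and widen its models and monitors.

\subsection{The plan language}

Fix an infinite set $\Val$ of values, a non-empty set of variables, and a set of tools, some of which are \emph{visible}. A \emph{request} is either a call on a tool $t$ with arguments $a\in\Val^*$ or a read from $t$. Responses come from a countable set $\Resp$ that contains $\kw{Allowed}$ and $\kw{Denied}$. A read receives one of these two. For a call, every response other than $\kw{Denied}$ allows it and may encode the tool's reply. The \emph{events} are
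\[
e ::= \kw{in}(v)\mid\kw{new}\mid\kw{call}(t,a,r)\mid\kw{read}(t,v)\mid\kw{noread}(t).
\]
They record a trusted input, a fresh session, a call with response $r$, an allowed read with content $v$, and a denied read. The last three are the \emph{outcomes} of their requests. A \emph{trace} is a finite or infinite sequence of events, and $[\,]$ is the empty sequence.

A \emph{plan} is a finite list of commands with a function $\res:\Resp\to\Val$. We write $\fail=\res(\kw{Denied})$. A \emph{plan state} consists of a program counter, a memory $\mem$ and an infinite stream $T$ of trusted inputs. A \emph{plan step} executes the current command, where $f$, $g$ and $b$ are arbitrary functions of the memory.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Command & Event & Action\\\midrule
$\kw{ReadT}\ x$ & $\kw{in}(v)$ & moves the head $v$ of $T$ into $x$\\
$\kw{ReadU}\ x\ t$ & $\kw{read}(t,v)$ or $\kw{noread}(t)$ & stores $v$ or $\fail$, respectively, in $x$\\
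$\kw{Call}\ x\ t\ g$ & $\kw{call}(t,g\,\mem,r)$ & stores $\res(r)$ in $x$\\
$\kw{Assign}\ x\ f$ & none & stores $f\,\mem$ in $x$\\
$\kw{IfJump}\ b\ n_1\ n_2$ & none & jumps to $n_1$ if $b\,\mem$, else to $n_2$\\
$\kw{NewSession}$ & $\kw{new}$ & none\\\bottomrule
\end{tabular}
\end{center}
Execution starts at the first command, from arbitrary \emph{initial data} $s=(\mem,T)$. Commands other than jumps advance the counter, and the plan \emph{ends} when the counter leaves the list. A plan is \emph{loop-free} if all its jumps go forward. In~\cite{dongol} there are two responses, and the fence theorem holds for any two values that record them. This is why we count $\res$ as part of the plan.

\subsection{Injection models}

Fix a set $\D$ of \emph{injectable} requests. A finite trace is \emph{tainted} if it contains an allowed read with no $\kw{new}$ after it.

\begin{definition}[Agents]
The \emph{reference agent} takes only plan steps. The \emph{unrestricted agent} may also take an \emph{injected step} whenever its trace is tainted and the plan has not ended. This step leaves the plan state unchanged. It is either \emph{idle}, with no event, or makes a request $d\in\D$ and appends an outcome of $d$ to the trace.
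\end{definition}

A run is \emph{completed} if it is infinite or its plan has ended. It is \emph{fair} if it is finite or has infinitely many plan steps.

A \emph{model} resolves the unrestricted agent's choice between a plan step, an idle step and the requests in $\D$. It draws each choice from a discrete distribution that may depend on the initial data and on the whole run so far. The \emph{one-shot model} $(d,N)$ requests $d\in\D$ at step $N$, if it may, and otherwise always chooses a plan step. Steps are numbered from~1.

\subsection{Composition with a monitor}

\begin{definition}[Monitor]
A \emph{monitor} assigns a probability distribution on responses to each finite trace and request. It is \emph{deterministic} if every such distribution is a point mass.
\end{definition}

Trusted tools, with their state and replies, are part of the monitor. For finite traces $u$ and $z$, let $P(z\mid u)$ be the product of the probabilities of the responses recorded in $z$, each given $u$ and the preceding events of $z$. The events $\kw{in}(v)$ and $\kw{new}$ contribute~1. Put $P(z)=P(z\mid[\,])$, so that $P(uz)=P(u)P(z\mid u)$. A \emph{log} is a finite trace $w$ with $P(w)>0$. Prefixes of logs are logs. A run \emph{under the monitor} is one in which every finite prefix of the trace is a log, and from now on all runs are of this kind.

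\runin{The setting of~\cite{dongol}.} A monitor there is a state machine with state determined by the trace, so it is a deterministic monitor here. The model's context is non-empty exactly when the trace is tainted. An injected call, or a step of a sandboxed injected program, needs a non-empty context and leaves the plan state unchanged. Hence the runs there are runs of our unrestricted agent, provided the injected requests lie in $\D$. A fair oracle gives only fair runs. The stream of untrusted contents is arbitrary, so the two reference agents have the same traces.

Conversely, a one-shot model is available in~\cite{dongol}. Its parser is constant and its oracle counts steps. If $d$ is a read, the injection is a sandboxed program of one command.

\section{Relative Security for Agents}\label{sec:rs}

An \emph{interaction} is an allowed read or an allowed call on a visible tool. All other events are \emph{hidden}.

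\runin{The event-level attacker.} For a trace $w$, the list $\Sec(w)$ holds its trusted inputs. The lists $\Act(w)$ and $\Obs(w)$ have one entry for each interaction. A read with content $v$ has action $v$ and observation $\bot$, where $\bot\notin\Val$. A call has action $\bot$ and observation $(t,a)$. Two traces \emph{clash} if they have equal $\Act$ and different $\Obs$. We apply these terms to runs through their traces.

\begin{definition}[Relative security~\cite{dongol}]\label{def:rs}
An agent is \emph{relatively secure on finite runs} if, for any two of its finite completed runs $\rho_1,\rho_2$ that clash, there are finite completed reference runs $\rho_1',\rho_2'$ that clash, where $\rho_i'$ has the initial data of $\rho_i$ and $\Sec(\rho_i')=\Sec(\rho_i)$. Relative security \emph{on fair runs} is the same statement with ``fair'' for ``finite''. Either form is \emph{uniform} if $\Act(\rho_i')$ can be taken to be a fixed function of $\Act(\rho_i)$.
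\end{definition}

Removing runs from an agent preserves relative security. So a result for the unrestricted agent holds for every model.

\runin{The transcript attacker.} The event level never compares runs with different numbers of messages, a limitation noted in~\cite{dongol}. Our second attacker compares all runs. The \emph{transcript} $\view(w)$ is the subsequence of interactions in $w$. A \emph{strategy} $A$ gives the content of an allowed read as a function of its source and the transcript so far.

Given a plan, a monitor and a model, initial data $s$ and a strategy $A$ determine a random completed run. We write $\XO(s,A)$ for its transcript and $\XV(s,A)$ for that of the reference. Only countably many finite runs have positive probability, so these are sequences over a countable alphabet, with the usual $\sigma$-algebra. The model is \emph{fair} if the run is almost surely fair. We write $X|_m$ for the first $m$ entries of $X$, or all of $X$ if it is shorter, and $\TV$ for total variation distance.

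\begin{definition}[Relative security for transcripts]
An agent is \emph{relatively secure for transcripts} if the following holds for all $s_1,s_2$. If $\XV(s_1,A)$ and $\XV(s_2,A)$ have the same law for every $A$, then so do $\XO(s_1,A)$ and $\XO(s_2,A)$ for every $A$.
\end{definition}

\section{Fence Theorems and Proof Methods}\label{sec:methods}

We state the results first. Sufficiency is then proved by erasure (\S\ref{sec:erasure}) and by hybrids (\S\ref{sec:hybrids}), and necessity by scripts (\S\ref{sec:scripts}).

\subsection{The fence theorems}

An \emph{injection point} is a pair $(u,d)$ of a tainted log and a request in $\D$. A log is \emph{exposed} if it clashes with some log. At the event level, a monitor must behave in exposed logs as though an injected request had not been made.

\begin{definition}[Erasing monitor]
A deterministic monitor is \emph{erasing} if, whenever $(u,d)$ is an injection point, $e$ is an outcome of $d$ and $uez$ is an exposed log, the event $e$ is hidden and $uz$ is a log.
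\end{definition}

\begin{theorem}[Exact fence theorem, event level]\label{thm:event}
For a deterministic monitor, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The monitor is erasing.
\item For every plan, the unrestricted agent is uniformly relatively secure on finite runs and on fair runs.
\item For every loop-free plan and one-shot model, the agent is relatively secure on finite runs.
\end{enumerate}
\end{theorem}

A randomised monitor need only forget the request on average. Let
\[
P_d(z\mid u)=\sum_{e}P(ez\mid u),
\]
where $e$ ranges over the hidden outcomes of $d$.

\begin{definition}[Inert monitor]
A monitor is \emph{inert} if $P_d(z\mid u)=P(z\mid u)$ for every injection point $(u,d)$ and every finite trace $z$ that is empty or ends in an interaction.
\end{definition}

The case $z=[\,]$ says that the outcome of $d$ is almost surely hidden.

To measure how far a monitor is from inert, we test it with \emph{probes}. A probe makes a bounded number of moves, each chosen from the events of its earlier moves. A move is a trusted input, a fresh session, a call, or a read with the content to be returned if it is allowed. Fix an injection point $(u,d)$, a probe and a set $B$ of transcripts. Let $p(B)$ be the probability that the probe, started after $u$, produces a transcript in $B$. Let $p_d(B)$ be the probability that $d$, requested after $u$, has a hidden outcome and the probe, started after that outcome, produces a transcript in $B$. The monitor's \emph{disturbance} is
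\[
\varepsilon=\sup\,\bigl(p(B)-p_d(B)\bigr)\in[0,1],
\]
taken over all these choices. It is $0$ if there is no injection point.

\begin{theorem}[Exact fence theorem, transcripts]\label{thm:transcript}
For any monitor, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The monitor is inert.
\item Its disturbance is $0$.
\item For every plan, initial data $s$, strategy $A$ and fair model, $\XO(s,A)$ and $\XV(s,A)$ have the same law.
\item For every loop-free plan and one-shot model, the agent is relatively secure for transcripts.
\end{enumerate}
If they fail, (d) has a counterexample in which the reference's trace does not depend on the initial memory.
\end{theorem}

\begin{theorem}[Tight bounds]\label{thm:bounds}
Fix a plan and a strategy $A$.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Let the monitor have disturbance $\varepsilon$, let the model be fair, and let $R$ be the number of injected requests in the run from $s$. Then, with $0\cdot\infty=0$,
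\[
\TV\bigl(\XO(s,A),\XV(s,A)\bigr)\le\varepsilon\,\E[R].
\]
\item Let the monitor be inert and the model arbitrary. Draw $s$ from a discrete prior, and suppose $\XV(s,A)$ almost surely has at most $n\ge1$ entries. For any function $\varphi$, the best probability of guessing $\varphi(s)$ from $\XO$ is at most $n$ times the best probability of guessing it from $\XV$.
\end{enumerate}
For every $\varepsilon\in(0,1]$ and every $n\ge1$, there are agents that attain these bounds with non-zero values.
\end{theorem}

For many deterministic monitors the two conditions take one simple form. Call a deterministic monitor \emph{neutral} if, for every injection point $(u,d)$ and outcome $e$ of $d$ such that $ue$ is a log, $e$ is hidden and
\[
uez\text{ is a log}\iff uz\text{ is a log}\qquad\text{for all finite }z.
\]
Call it \emph{open} if every log extends to one after which each of two different visible calls would be allowed. A monitor that allows \tool{Send} at the start of every session is open.

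\begin{corollary}[Neutral monitors]\label{cor:neutral}
A neutral monitor is erasing and inert. For an open deterministic monitor, the three properties are equivalent.
\end{corollary}

\begin{proof}
The first claim is immediate from the definitions. For the second, let the monitor be open and either erasing or inert. Let $(u,d)$ be an injection point and $uez$ a log, with $e$ an outcome of $d$. Openness gives logs $uezz'c_1$ and $uezz'c_2$ that end in different allowed visible calls. They clash, and they end in interactions. Either hypothesis therefore shows that $e$ is hidden and $uzz'c_1$ is a log. So $uz$ is a log.

Conversely, let $ue$ and $uz$ be logs. Replay the moves of $z$ after $ue$, obtaining a log $ue\tilde z$. We have just shown that $u\tilde z$ is a log. If $\tilde z\ne z$, then at their first difference the monitor answers one request in two ways after the same log. This contradicts determinism.
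\end{proof}

The fences of~\cite{dongol}, and all monitors that meet the monitor obligations there, deny each injectable request after a tainted log without changing state. They are neutral. So Theorem~\ref{thm:event} contains the event-level fence theorems of that paper, for finite runs, infinite runs and sandboxed programs. Corollary~\ref{cor:neutral} supplies a converse. If all injectable calls are on visible tools, an open deterministic monitor protects every plan only if it denies them after every tainted log and the denials affect no later response.

\subsection{Erasure}\label{sec:erasure}

The sufficiency proof at the event level removes injected steps from a run. It never refers to how the model chose them.

\begin{lemma}[Erasure]\label{lem:erase}
Let the monitor be erasing, and let $\rho$ be a fair completed run of the unrestricted agent that clashes with another run. Deleting the injected steps of $\rho$ gives a completed reference run with the same initial data, $\Sec$, $\Act$ and $\Obs$. It is finite if $\rho$ is.
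\end{lemma}

\begin{proof}
Let $w$ be the trace of $\rho$ and $w'$ that of the other run. They have equally many interactions, and their observations differ at some finite position $k$. A finite prefix of $w$ with $m\ge k$ interactions clashes with a finite prefix of $w'$ with $m$ interactions. Hence every finite prefix of $w$ lies in an exposed one.

Take an exposed prefix that contains an injected event, and write it as $uez$, where $e$ is the last such event. Then $e$ is an outcome of some $d$ for which $(u,d)$ is an injection point. So $e$ is hidden and $uz$ is a log. This log has the same $\Act$ and $\Obs$ as $uez$, so it is still exposed. The earlier injected events have unchanged prefixes, and we may repeat the deletion. By induction, all injected events of the prefix are hidden, and deleting them all leaves a log.

Injected steps do not alter the plan state. The remaining steps of $\rho$ are thus consecutive plan steps, and every finite prefix of their trace is a log. They form a reference run. If $\rho$ is finite, this run ends the plan, and otherwise it is infinite by fairness. The deleted events are neither interactions nor trusted inputs, so $\Sec$, $\Act$ and $\Obs$ are preserved.
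\end{proof}

Applying the lemma to both runs of a clash proves (a)$\Rightarrow$(b) in Theorem~\ref{thm:event}, with the identity as the function on actions. The implication (b)$\Rightarrow$(c) holds because one-shot runs are runs of the unrestricted agent.

For a neutral monitor the deletions need no exposure, so they apply to every fair completed run. Under a fence they remove only denied requests, which preserves the sequence of trusted inputs and allowed requests. That sequence is what relative integrity and robustness~\cite{dongol2} additionally ask the reference to reproduce. Fences therefore give these two properties against fair adaptive models as well.

\subsection{Hybrids}\label{sec:hybrids}

For a randomised monitor we compare distributions, and remove injected steps one at a time by a hybrid argument.

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:bounds}(1)]
Let $H_k$ be the process that follows the model for $k$ steps and then takes only plan steps. Thus $H_0$ is the reference. For any of these processes, let $X^j$ be the transcript up to the $j$-th plan step, or the whole transcript if there are fewer plan steps. Let $r_k$ be the probability that step $k+1$ of the agent is an injected request. We claim that
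\begin{equation}\label{eq:hybrid}
\TV\bigl(X^j(H_k),X^j(H_{k+1})\bigr)\le\varepsilon r_k.
\end{equation}

Condition on the first $k$ steps and on the model's choice for step $k+1$. The two conditional laws agree if the plan has ended, if $j$ plan steps have been taken, or if the choice is a plan step. They also agree for an idle step, which changes neither the plan state nor the trace.

Otherwise the model requests $d$ at an injection point $(u,d)$. Consider the probe that continues the plan up to its $j$-th step. It takes contents from $A$, applied to $\view(u)$ followed by the probe's own transcript. Under $H_k$, the value $X^j$ is $\view(u)$ followed by the transcript of this probe started after $u$. Under $H_{k+1}$, when $d$ has a hidden outcome $e$, it is $\view(u)$ followed by the transcript of the same probe started after $ue$. For any set $C$, put $B=\{y:\view(u)\,y\in C\}$. The conditional probability of $X^j\in C$ is $p(B)$ under $H_k$ and at least $p_d(B)$ under $H_{k+1}$. The first exceeds the second by at most $\varepsilon$. Averaging, and taking the supremum over $C$, proves~\eqref{eq:hybrid}.

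Since $\sum_k r_k=\E[R]$, we get $\TV(\XV^j,X^j(H_k))\le\varepsilon\E[R]$ for all $k$. Couple $H_k$ with the agent for the first $k$ steps. Their values of $X^j$ agree if, within those steps, the plan ends or takes $j$ steps. By fairness, this has probability tending to~1 as $k\to\infty$. Hence $\TV(\XV^j,\XO^j)\le\varepsilon\E[R]$.

For fixed $m$, in both systems and on every run, $X^j|_m=X|_m$ for all large $j$. So the bound holds for $\XV|_m$ and $\XO|_m$. The events determined by some $X|_m$ form an algebra that generates the $\sigma$-algebra. Every measurable event can be approximated from this algebra under both laws at once, so the bound holds for $\XV$ and $\XO$.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) in Theorem~\ref{thm:transcript}]
Let the monitor be inert, and fix an injection point and a probe. Let $B_y$ be the set of transcripts that begin with a finite transcript $y$. For $y=[\,]$ we have $p_d(B_y)=P_d([\,]\mid u)=1=p(B_y)$. For other $y$, the value $p(B_y)$ is the sum of $P(z\mid u)$ over the traces $z$ that follow the probe's moves, end in an interaction and have $\view(z)=y$. The value $p_d(B_y)$ is the same sum of $P_d(z\mid u)$, so the two are equal.

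The probability of exactly $y$ is that of $B_y$ minus those of $B_{ye}$ over all interactions $e$. A probe's transcripts are finite, so $p=p_d$ and $\varepsilon=0$. This gives (b). Theorem~\ref{thm:bounds}(1) then gives (c), and (c) gives (d) because one-shot models are fair.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:bounds}(2)]
Fix $s$ in the support of the prior. Each $H_k$ is the agent of a fair model, so its transcript has the law of $\XV$. The probability that the agent's first $k$ steps produce a transcript beginning with $y$ is therefore at most $\Pr[\XV\in B_y]$. Letting $k\to\infty$ gives $\Pr[\XO\in B_y]\le\Pr[\XV\in B_y]$.

It follows that $\XO$ almost surely has at most $n$ entries, and that $\Pr[\XO=y]\le\Pr[\XV|_m=y]$ when $y$ has length $m\ge1$. No injected step precedes the first interaction, so $\Pr[\XO=[\,]]=\Pr[\XV|_1=[\,]]$. For any guessing rule $G$, summing over the $y$ with $G(y)=\varphi(s)$ gives
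\[
\Pr[G(\XO)=\varphi(s)]\le\sum_{m=1}^{n}\Pr[G(\XV|_m)=\varphi(s)].
\]
Now average over $s$. Each term on the right becomes the success probability of a guessing rule against the reference.
\end{proof}

\runin{Tightness.} For part~(1), let $\D$ consist of one visible call $d$. The \textsc{Sampling Guard} allows $d$ with probability $\varepsilon$, independently each time, and allows everything else. It has no memory, so $p_d=(1-\varepsilon)p$ and its disturbance is $\varepsilon$. Let the plan read once and then make one assignment. Between the two, let the model repeat $d$ until it is allowed, at most $k\ge1$ times. Then $\E[R]=\sum_{i<k}(1-\varepsilon)^i$, and the distance is $1-(1-\varepsilon)^k=\varepsilon\E[R]$.

For part~(2), use the \textsc{Session Fence}. Let the plan read once, make $n-1$ constant \tool{Send} calls and then make one assignment. Let the initial memory encode a uniform $i\in\{1,\dots,n\}$, and let the model idle for ever once the transcript has $i$ entries. The best probability of guessing $i$ rises from $1/n$ to~$1$. This completes the proof of Theorem~\ref{thm:bounds}.

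\subsection{Disproof by scripts}\label{sec:scripts}

A violation of either condition names a few finite traces. We compile them into a plan that replays them and checks each response.

\runin{Scripts.} Choose $\res$ injective, with $\fail$ different from every read content in the traces at hand. This is possible because $\Resp$ is countable and $\Val$ is infinite. The \emph{script} $S(z)$ translates a finite trace $z$ event by event, using one variable $x$:
\[
\begin{array}{l@{\quad\mapsto\quad}l}
\kw{in}(v) & \kw{ReadT}\ x\\
\kw{new} & \kw{NewSession}\\
\kw{call}(t,a,r) & \kw{Call}\ x\ t\ (\lambda\mem.\,a);\ \text{test }x=\res(r)\\
\kw{read}(t,v) & \kw{ReadU}\ x\ t;\ \text{test }x=v\\
\kw{noread}(t) & \kw{ReadU}\ x\ t;\ \text{test }x=\fail.
\end{array}
\]
A test is an $\kw{IfJump}$ that continues if it passes and jumps to an \emph{exit} if it fails.

For finite traces $u,z,w$ and $K\ge0$, put $N=2|u|+2|w|+K+3$. The plan $\Pi(u,z,w,K)$ first compares the initial value of $x$ with a constant, to select one of two branches.
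\begin{itemize}[itemsep=0pt]
\item Branch~1 is $S(u)$, then $N$ assignments of $x$ to itself, then $S(z)$, then a jump to the end.
\item Branch~2 is $S(w)$, then a jump to the end.
\item The exit, placed last, consists of $K$ commands $\kw{ReadT}\ x$.
\end{itemize}
The plan is loop-free and has two properties.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item A test passes exactly on the scripted event, except that the test for $\kw{noread}(t)$ also passes on $\kw{read}(t,\fail)$.
\item A run that takes branch~2, or fails a test in $S(u)$, ends before step $N$. A run on branch~1 that passes the tests of $S(u)$ is among the $N$ assignments at step $N$.
\end{enumerate}
The first follows from the choice of $\res$, and the second from $|S(y)|\le2|y|$ for every $y$. By (S2), a model with a fixed schedule injects on one branch only. In this way the plan supplies the dependence on a secret that such a model lacks.

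\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem~\ref{thm:event}]
Let $(u,d)$ be an injection point, let $e$ be an outcome of $d$, and let $uez$ be a log that clashes with a log $w$. Take $K=|\Sec(uz)|+|\Sec(w)|+1$, the plan $\Pi(u,z,w,K)$ and the one-shot model $(d,N)$. Let $s_1$ select branch~1, with trusted inputs beginning with $\Sec(uz)$. Let $s_2$ select branch~2, with trusted inputs beginning with $\Sec(w)$.

By (S1) and (S2), the agent has completed runs from $s_1$ and $s_2$ with traces $uez$ and $w$. These clash, so (c) gives clashing completed reference runs $\rho_1',\rho_2'$ from $s_1,s_2$, with secrets $\Sec(uz)$ and $\Sec(w)$. Both read fewer than $K$ trusted inputs. So neither reaches the exit, and all their tests pass.

The trace of $\rho_2'$ is $w$. Indeed, while the trace is a prefix of $w$, the plan makes the next move of $w$. The deterministic monitor responds as it does in $w$, and the test fixes the content of an allowed read.

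Thus $\Act(\rho_1')=\Act(w)$, which does not contain $\fail$. The exception in (S1) therefore never arises in $\rho_1'$, and its trace is $uz$. So $uz$ is a log. Moreover $\Act(uz)=\Act(w)=\Act(uez)$, and comparing lengths shows that $e$ is hidden.
\end{proof}

This argument uses the requirement in Definition~\ref{def:rs} that the reference read exactly the same secrets. The next one does not. It produces a leak of a bit that has no effect on the reference's trace. By Corollary~\ref{cor:neutral}, every open monitor that fails at the event level has such a leak too.

\begin{proof}[Proof of (d)$\Rightarrow$(a) in Theorem~\ref{thm:transcript}]
Suppose inertness fails at $(u,d)$. Let $z$ be a shortest trace that is empty or ends in an interaction and has $P_d(z\mid u)\ne P(z\mid u)$. Take the plan $\Pi(u,z,uz,0)$ and the one-shot model $(d,N)$. Let $s_1$ and $s_2$ select branches~1 and~2, with a common trusted stream that begins with $\Sec(uz)$. The branches differ only in assignments that do nothing, and both overwrite $x$ before testing it. So the reference's trace does not depend on the initial memory, and $\XV(s_1,A)$ and $\XV(s_2,A)$ have the same law for every $A$.

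Let $A$ return the read contents of $uz$ in order, and afterwards a constant other than $\fail$. Under $A$, tests pass exactly on scripted events. Runs that fail a test in $S(u)$ have no injection, and contribute equally to the laws of $\XO(s_1,A)$ and $\XO(s_2,A)$. With the remaining probability $P(u)>0$, the trace reaches $u$. It suffices to show that the laws differ conditionally on this. From $s_1$ the model then requests $d$, and from $s_2$ it does not.

If $z=[\,]$, the outcome of $d$ is an interaction with probability $1-P_d([\,]\mid u)>0$. From $s_2$ no interaction follows $u$, so the laws differ.

If $z\ne[\,]$, minimality makes the outcome of $d$ almost surely hidden. Let $y$ be the trace that the plan produces after $u$, omitting that outcome. Either $y=z$, or $y=z'f$, where $z'$ is a proper prefix of $z$ and $f$ differs from the next scripted event. Each such $y$ that is consistent with $A$ has probability $P_d(y\mid u)$ from $s_1$ and $P(y\mid u)$ from $s_2$. We determine when $y=z'f$ can satisfy $\view(y)=\view(z)$.
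\begin{itemize}[itemsep=0pt]
\item If $f$ is hidden, then $\view(y)=\view(z')$ is too short, because $z$ ends in an interaction.
\item If $f$ is an interaction and $|y|=|z|$, the two transcripts have different last entries.
\item If $f$ is an interaction and $|y|<|z|$, equality is possible, but $P_d(y\mid u)=P(y\mid u)$ by minimality.
\end{itemize}
Hence the two conditional probabilities of the transcript $\view(uz)$ differ by exactly $P_d(z\mid u)-P(z\mid u)\ne0$. The agent is not relatively secure for transcripts.
\end{proof}

\subsection{Decision procedures}\label{sec:decide}

A \emph{finite monitor} has finitely many tools and uses finitely many responses. It is given by finite partitions of the values and of the calls, a rational distribution $\alpha$ on $n$ states, and non-negative rational $n\times n$ matrices $M_e$ such that
\[
P(e_1\cdots e_k)=\alpha M_{e_1}\cdots M_{e_k}\mathbf 1.
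\]
The matrix $M_e$ depends on the value or call in $e$ only through its class. Visibility and membership in $\D$ are constant on each class of calls, and the description records which classes are singletons. A deterministic finite monitor is given in the same way by a deterministic automaton for its logs. We write $M_w$ for the product along $w$.

\begin{theorem}[All plans and one plan]\label{thm:decide}
\leavevmode
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Whether a finite monitor is inert, and whether a deterministic finite monitor is erasing, are decidable in time polynomial in the size of the description.
\item Event-level relative security on finite runs is undecidable for a given plan and model over finite sets of values and variables. This holds even if the monitor allows everything and the model injects one call at a fixed step.
\end{enumerate}
\end{theorem}

\begin{proof}
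\emph{Inertness.} Let $F$ be the span of the rows $\alpha M_u$ for tainted $u$. A trace that is not a log contributes the zero row. Let $W$ be the span of the columns $M_z\mathbf 1$ for $z$ empty or ending in an interaction. Multiplying the defining equation by $P(u)$ shows that the monitor is inert iff
\[
f\Bigl(\sum_{e\text{ a hidden outcome of }d}M_e-I\Bigr)g=0
\qquad\text{for all }d\in\D,\ f\in F,\ g\in W.
\]
It suffices to check bases of $F$ and $W$ and one request from each class.

We find the bases by the closure method of Sch\"utzenberger and Tzeng~\cite{schutzenberger,tzeng}. For $F$, close the span of $\alpha$ under all $M_e$, multiply by the matrices of allowed reads, and close under all $M_e$ with $e\ne\kw{new}$. For $W$, close the span of the $M_e\mathbf 1$, for interactions $e$, under left multiplication by all the matrices, and then add $\mathbf 1$. Each closure retains at most $n$ independent vectors. Each vector comes from a trace of length $O(n)$, so it has polynomial bit size.

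\emph{Erasure.} A violation consists of clashing logs $uez$ and $w$, where $u$ is tainted, $e$ is an outcome of an injectable request, and either $e$ is an interaction or $uz$ is not a log. Replace each value and call by a fixed representative of its class. At one position where the observations differ, use a second representative if it is needed to keep them different. The result is still a violation, over a finite alphabet of polynomial size.

We search for it in a graph. A node holds the automaton's states on $uez$, $uz$ and $w$, with a rejecting sink permitted only for $uz$. Four flags record taint, whether $e$ has been chosen, whether it was an interaction, and whether observations have differed. An edge extends one of the two logs by a hidden event, or extends both by interactions with equal actions. The state for $uz$ follows all events of the first log except $e$. There are $O(n^3)$ nodes, and finding a violation is a reachability problem.

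\emph{One plan.} We reduce from Post's correspondence problem~\cite{post}. Given morphisms $h_0,h_1:\Gamma^*\to\{0,1\}^*$, it is undecidable whether $h_0(\gamma)=h_1(\gamma)$ for some non-empty $\gamma$. Take $\Gamma$ disjoint from $\{0,1,\#\}$, and let the values be the union of the two sets. To \emph{emit} a symbol, the plan reads and ignores an untrusted item and then calls the visible tool \tool{Send} on the symbol. The plan has three phases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item It reads a trusted value, which determines a bit $\beta$ (0 for the value 0, and 1 otherwise). It then reads an untrusted value $m$.
\item It reads trusted values up to the first one outside $\Gamma$, obtaining a word $\gamma$. As each letter $c$ arrives, it emits $c$ if $m=0$, and the symbols of $h_\beta(c)$ otherwise. If $\gamma$ is empty, it loops for ever.
\item It repeatedly reads an untrusted item, ending if the item is 0 and sending $\#$ otherwise.
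\end{enumerate}
A fixed number of variables suffices. The model injects $\tool{Send}\,[\beta]$ at step~3.

In either agent, the secrets of a finite completed run are fixed by the trusted stream, and they determine $(\beta,\gamma)$ with $\gamma$ non-empty. The reference sends $\gamma$ or $h_\beta(\gamma)$, according to $m$, followed by copies of $\#$. Two runs with equal actions have the same $m$ and equally many calls. Any two streams with finite completed runs admit equal actions for each $m$, by supplying sufficiently many 1s and then a 0. So the reference has clashing runs for $(\beta_1,\gamma_1)$ and $(\beta_2,\gamma_2)$ iff
\[
\gamma_1\ne\gamma_2\quad\text{or}\quad h_{\beta_1}(\gamma_1)\ne h_{\beta_2}(\gamma_2).
\]
The agent with the injection has clashing runs iff this holds or $\beta_1\ne\beta_2$. Relative security therefore fails iff $h_0(\gamma)=h_1(\gamma)$ for some non-empty $\gamma$.
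\end{proof}

\section{Case Studies}\label{sec:cases}

Table~\ref{tab:verdicts} applies the theorems to the monitors introduced above and to one allow-list.

\begin{table}[h]
\caption{Verdicts. \emph{Secure} covers every plan and every fair model. \emph{Leaks} means that some loop-free plan and one-shot model violate relative security. A dash marks a randomised monitor, to which Theorem~\ref{thm:event} does not apply.}\label{tab:verdicts}
\centering\small\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Case & Event level & Transcripts & Reason\\\midrule
\textsc{Session Fence} & secure & secure & neutral\\
\textsc{Private Lookup} & secure & secure & neutral\\
\textsc{Lazy Token} & -- & secure & mixture of neutral monitors\\\midrule
\textsc{Lockout} & leaks & leaks & open, not neutral\\
\textsc{Shared Quota} & leaks & leaks & open, not neutral\\
\textsc{Sampling Guard} & -- & leaks & disturbance $\varepsilon>0$\\\midrule
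\textsc{Single URL} & secure & leaks & no exposed log, not inert\\\bottomrule
\end{tabular}
\end{table}

\runin{Tools that stay available.} The responses of \textsc{Session Fence} and \textsc{Private Lookup} depend only on the request and on taint, which a call does not change. Their injected outcomes are hidden, so both are neutral. \textsc{Private Lookup} allows injected calls, so the fence theorem of~\cite{dongol} does not cover it.

\textsc{Lazy Token} has the same response probabilities as a monitor that draws its token at the start. For each value of the token that monitor is neutral. The equation $\sum_eP(uez)=P(uz)$ is linear in $P$, so it passes to the mixture, which is therefore inert.

\runin{Counters and lockouts.} \textsc{Lockout} and \textsc{Shared Quota} allow \tool{Send} after $\kw{new}$, so they are open. Let $u$ be a single read. For \textsc{Lockout}, let $e$ be a denied \tool{Fetch} and $z$ an allowed \tool{Send}. For \textsc{Shared Quota}, let $e$ be an allowed \tool{Lookup} and $z$ be $k$ allowed \tool{Send} calls. In each case $ue$ and $uz$ are logs but $uez$ is not, and Corollary~\ref{cor:neutral} applies.

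\runin{Where the attackers differ.} \textsc{Single URL} allows all reads and one constant, injectable \tool{Fetch} call, and denies every other call. Its observations are determined by its actions, so no log is exposed and it is erasing. It is not inert, since the injected call is an interaction. The transcript attacker can count the fetches.

\runin{Discussion.} Two restrictions remain, and a fence cannot remove either. First, an injection that writes the plan's memory can place a secret in a planned message, as \textsc{Poisoned Variable} in~\cite{dongol} shows. Second, an adaptive model can signal through timing. Let the plan read, send a constant and make one assignment, under the \textsc{Session Fence}. The model makes one denied call, before the send if a secret bit is~0 and after it otherwise. Both runs have the same length, but the step of the send reveals the bit, which the reference never uses.

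\section{Related Work}\label{sec:related}

\runin{Relative security.} Relative security is due to Dongol, Griffin, Popescu and Wright~\cite{relsec}. The plan language, reference agent, event-level attacker, taint and fences all come from Dongol~\cite{dongol}, as does the idea that the reference waits during denied requests. The composition theorem of that paper is stated for general pairs of agents. It could be instantiated to show that a fence withstands adaptive choices, and we do not regard that step alone as a substantial advance. Neither that paper nor its sequel~\cite{dongol2}, as far as we know, characterises the monitors that protect every plan, treats randomised monitors, or settles the decision problems of \S\ref{sec:decide}.

\runin{Defences.} CaMeL~\cite{camel} and FIDES~\cite{fides} enforce policies on labelled data. Garby, Gordon and Sands~\cite{llmbda} prove termination-insensitive probabilistic noninterference for a labelled calculus. Their theorem covers agents that generate their own plans, which ours do not. It establishes the soundness of one mechanism, whereas ours classify all monitors of the stated form. Chinaei~\cite{chinaei} studies what a model learns from denials and later passes on. In \textsc{Lockout} the flow runs the other way, and the monitor's reaction to the denial carries the secret. ATTRACK~\cite{attrack} bounds the probability of a malicious call and sums the bound over a run. Theorem~\ref{thm:bounds}(1) has the same additive form, but bounds the law of the whole transcript, including effects that pass through the monitor's state.

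\runin{Information flow.} Signalling through shared state goes back to Lampson~\cite{lampson}. Erasure is a relative of the purge condition of Goguen and Meseguer~\cite{gm} and of Mantel's deletion predicates~\cite{mantel}, and inertness is a relative of probabilistic noninterference~\cite{gray}. What we add is the exact form these conditions must take when the purged party is an injected model and the guarantee must hold for every plan. Askarov, Hunt, Sabelfeld and Sands~\cite{askarov} showed that divergence leaks through the length of an output prefix. Theorem~\ref{thm:bounds}(2) applies their observation relative to a reference.

\runin{Proof techniques.} Turning a finite trace into a program that checks it is familiar from testing equivalences~\cite{dnh} and from back-translation in secure compilation~\cite{abate}. The hybrid argument is standard in cryptography~\cite{goldwasser}, and our test for inertness uses the linear algebra of weighted automata~\cite{schutzenberger,tzeng}.

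\section{Conclusion}\label{sec:conclusion}

When injections cannot write the plan's memory and timing is unobserved, protecting every plan against every fair model is a property of the monitor that can be stated exactly. A deterministic monitor must be erasing for the event-level attacker, and any monitor must be inert for the transcript attacker. Both conditions can be checked in polynomial time on finite monitors, and a violation yields a loop-free plan that one injected request defeats. Denying injected calls is neither necessary nor sufficient for either. We leave open the corresponding characterisations for restricted families of plans, such as those that never test a response.

\begin{thebibliography}{99}\small
\bibitem{abate} C.~Abate, R.~Blanco, D.~Garg, C.~Hri\c{t}cu, M.~Patrignani and J.~Thibault. Journey beyond full abstraction: Exploring robust property preservation for secure compilation. In \emph{CSF}, 2019.
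\bibitem{askarov} A.~Askarov, S.~Hunt, A.~Sabelfeld and D.~Sands. Termination-insensitive noninterference leaks more than just a bit. In \emph{ESORICS}, 2008.
\bibitem{attrack} ATTRACK: Attribution-based taint tracking with provable bounds for agent security. arXiv:2612.25451, 2026.
\bibitem{chinaei} M.~H. Chinaei. Causality laundering: Denial-feedback leakage in tool-calling LLM agents. arXiv:2604.04035, 2026.
\bibitem{fides} M.~Costa et al. Securing AI agents with information-flow control. arXiv:2505.23643, 2025.
\bibitem{dnh} R.~De~Nicola and M.~Hennessy. Testing equivalences for processes. \emph{Theoretical Computer Science}, 34, 1984.
\bibitem{camel} E.~Debenedetti et al. Defeating prompt injections by design. arXiv:2503.18813, 2025.
\bibitem{dongol} B.~Dongol. On the relative security of prompt injection: Mechanised definitions, defences and verdicts for LLM agents. arXiv:2611.11506, 2026.
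\bibitem{dongol2} B.~Dongol. Relativising integrity and robustness: Prompt injection and partitioned enclaves. arXiv:2611.29802, 2026.
\bibitem{relsec} B.~Dongol, M.~Griffin, A.~Popescu and J.~Wright. Relative security: Formally modeling and (dis)proving resilience against semantic optimization vulnerabilities. In \emph{CSF}, 2024.
\bibitem{llmbda} Z.~Garby, A.~D. Gordon and D.~Sands. The LLMbda calculus: AI agents, conversations, and information flow. arXiv:2602.20064, 2026.
\bibitem{gm} J.~A. Goguen and J.~Meseguer. Security policies and security models. In \emph{IEEE Symposium on Security and Privacy}, 1982.
\bibitem{goldwasser} S.~Goldwasser and S.~Micali. Probabilistic encryption. \emph{Journal of Computer and System Sciences}, 28, 1984.
\bibitem{gray} J.~W. Gray III. Probabilistic interference. In \emph{IEEE Symposium on Security and Privacy}, 1990.
\bibitem{greshake} K.~Greshake et al. Not what you've signed up for: Compromising real-world LLM-integrated applications with indirect prompt injection. In \emph{AISec}, 2023.
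\bibitem{lampson} B.~W. Lampson. A note on the confinement problem. \emph{Communications of the ACM}, 16, 1973.
\bibitem{mantel} H.~Mantel. Possibilistic definitions of security: An assembly kit. In \emph{CSFW}, 2000.
\bibitem{post} E.~L. Post. A variant of a recursively unsolvable problem. \emph{Bulletin of the AMS}, 52, 1946.
\bibitem{schutzenberger} M.~P. Sch\"utzenberger. On the definition of a family of automata. \emph{Information and Control}, 4, 1961.
\bibitem{tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM Journal on Computing}, 21, 1992.
\end{thebibliography}

\end{document}
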